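# The Limits of Hansen-Bliek Formulae for Quantified Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an interval linear system of order $n$ with midpoint matrix $I$ and $\rho(\operatorname{rad}\mathbf A)<1$, the Hansen-Bliek formula gives the hull of the united solution set. Chabert and Goldsztejn extended it to AE-solution sets with a freely quantified right-hand side. We determine what it costs to allow universal quantifiers in the matrix as well.

We model a formula as $R$ rounds of polynomial sign tests, of total degree at most $W$ per round, with rational outputs of degree at most $W$. Suppose that, off the diagonal, $u$ columns are universally quantified and $v$ columns contain both quantifiers. Put $\kappa=u+(v+1)\log\frac{4n}{v+1}$. For every such pattern, a hull formula must satisfy $R\log(5W)=\Omega(\kappa)$, and two rounds with $W=2^{O(\kappa)}$ suffice. Hence bounded $R$ and polynomial $W$ are possible exactly when $u=O(\log n)$ and $v=O(1)$. The lower bound is unconditional. It holds for a fixed matrix, for which the trade-off between $R$ and $W$ is tight once $W$ exceeds a fixed polynomial in $n$.

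## 1. Introduction

An interval linear system $\mathbf Ax=\mathbf b$ has one solution set for each way of quantifying its coefficients. When the universal quantifiers come first, these are the *AE-solution sets* [15]. The *united* solution set has only existential quantifiers. In the *tolerable* solution set, $\mathbf A$ is universal and $\mathbf b$ is existential. In each case one looks for the *hull* $\square\Sigma$, the smallest box containing the solution set $\Sigma$.

Preconditioning leads to systems with $\operatorname{mid}\mathbf A=I$. If moreover $\rho(\operatorname{rad}\mathbf A)<1$, the hull of the united solution set has a closed form, found by Hansen [7] and Bliek [3] and developed in [12], [13], [14]. Each bound is one of two explicit candidates. Chabert and Goldsztejn [4] obtained a formula with $n+1$ candidates for *right-quantified* sets, where $\mathbf A$ is existential and $\mathbf b$ is quantified freely. They doubted that the method could reach all AE-solution sets, and proposed column-wise universal quantifiers as a next case.

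NP-hardness does not settle this question. The tolerable solution set, for example, is tractable by linear programming (see [8]), but this says nothing about a closed form for its hull. We therefore prove lower bounds on formulae directly, for every arrangement of quantifiers in the matrix, together with matching upper bounds. It turns out that $O(\log n)$ entirely universal columns can be accommodated in polynomial size with bounded nesting of case distinctions. An unbounded number of columns with one off-diagonal universal entry each cannot.

The obstruction is that the hull can oscillate very fast while the right-hand side moves along a parabola.

EXAMPLE 1.1. For $t\in[0,1]$, the following inequalities describe a tolerable solution set with midpoint matrix $I$:

$$
\begin{aligned}
|x_1-1|&\le(2t)^2, & |x_4-1|&\le 4-4|x_1|-4|x_3|,\\
|x_2-1|&\le(2t-1)^2, & |x_5-1|&\le 3-2|x_1|-2|x_2|-2|x_3|,\\
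|x_3-1|&\le(2t-2)^2,\qquad & |x_6-1|&\le 4-4|x_2|,\\
&& |x_7|&\le 1-|x_4|-|x_6|.
\end{aligned}
$$

The last component of its hull has radius $\operatorname{dist}(4t,2\mathbb Z)^2$. Each further block of three unknowns doubles the frequency (see Section 4).

Several of our tools come from other fields. Tests grouped in rounds go back to Valiant [17], and bounding parallel time by counting breakpoints along a parametrized family is Mulmuley's method [10]. Linear programs with many breakpoints were built by Murty [11] and by Amenta and Ziegler [1]. Grimson [6] proved an exponential lower bound for densely encoded quantifier-free descriptions of linear feasibility. These results concern unrestricted linear programs, whereas our systems are square, are centered at $I$, and have a prescribed sign in every entry. The composition of sawtooth maps is familiar from neural networks [16]. Our recursion in Section 4 can be read as a ReLU network with nonnegative weights, a class studied in [2]. One of our upper bounds rests on a theorem of Kane, Lovett and Moran [9].

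## 2. Main Result

Throughout, $n\ge2$, logarithms are to base 2, and $a^+:=\max\{a,0\}$.

A *pattern* is an $n\times n$ array of signs, with $s_{ij}=+1$ if $\mathbf A_{ij}$ is existential and $s_{ij}=-1$ if it is universal. We assume $\operatorname{mid}\mathbf A=I$ and put $\Delta_{ij}:=s_{ij}\operatorname{rad}\mathbf A_{ij}$. A real matrix $\Delta$ is *admissible* for the pattern if $s_{ij}\Delta_{ij}\ge0$ for all $i,j$ and $\rho(|\Delta|)<1$.

Let $b:=\operatorname{mid}\mathbf b$. Let $\delta_i$ be $\operatorname{rad}\mathbf b_i$ if $\mathbf b_i$ is existential, and $-\operatorname{rad}\mathbf b_i$ otherwise. As in [4], the quantifiers of $\mathbf b$ are free, so $(b,\delta)$ ranges over $\mathbb R^{2n}$. Rohn's characterization of AE-solution sets (see [15]) becomes

$$
x\in\Sigma\iff |x-b|\le\Delta|x|+\delta. \tag{2.1}
$$

A column is *existential* if all its off-diagonal signs are $+1$, *universal* if they are all $-1$, and *mixed* otherwise. Let $u$ be the number of universal columns and $v$ the number of mixed ones. Define

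$$
d:=v+1,\qquad \kappa:=u+d\log(4n/d).
$$

DEFINITION 2.1. A **formula** of **depth** $R\ge1$ and **size** $W\ge1$ is a rooted tree with at most $R$ inner nodes on each path from the root.

- An inner node holds finitely many real polynomials in $(\Delta,b,\delta)$, with degrees summing to at most $W$. Their signs at the input select a child.
- A leaf returns either "empty" or a box. The endpoints of the box are quotients of polynomials of degree at most $W$, whose denominators are nonzero at the inputs reaching that leaf.

A formula **for a fixed** $\Delta$ takes only $(b,\delta)$ as input and may depend on $\Delta$ in any way.

Consider a scheme made of arithmetic operations, matrix inversions and case distinctions (max, min, absolute value, if-then-else), the latter nested $R$ deep. Once the outcomes of the first few levels are known, the next level compares fixed rational functions. The scheme is therefore a formula of depth $R$. In particular, the formulae of Hansen-Bliek and of [4] have bounded depth and polynomial size.

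A *hull formula* returns $\square\Sigma$, or "empty" if $\Sigma=\emptyset$. We also consider two weaker requirements. A formula *decides emptiness* if it returns "empty" exactly when $\Sigma=\emptyset$. It has *bounded overestimation* if there is a finite $\alpha$ such that, whenever $\Sigma\ne\emptyset$, it returns an enclosure each of whose widths is at most $\alpha$ times the corresponding width of $\square\Sigma$.

THEOREM 2.1 (Lower bound). *Every pattern has an admissible integer matrix $\Delta$, with $|\Delta_{ij}|\le n^2$ and $\rho(|\Delta|)=0$, with the following property. Any formula for this $\Delta$ that decides emptiness or has bounded overestimation satisfies*

$$
(R+1)\log(5W)\ge\kappa/500 .
$$

Substituting this $\Delta$ shows that the bound also applies to formulae valid for all admissible matrices.

THEOREM 2.2 (Upper bounds). *Fix a pattern.*

(i) *There is a hull formula of depth $2$ and size $2^{7\kappa}$ that is valid for all admissible $\Delta$.*

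(ii) *For each fixed admissible rational $\Delta$ of bit size $\beta$, and each $R\ge1$, there is a hull formula of depth $R+1$ and size $\operatorname{poly}(n,\beta)\,2^{14\kappa/R}$.*

COROLLARY 2.1. *A sequence of patterns of orders $n\to\infty$ has hull formulae of bounded depth and polynomial size if and only if $u=O(\log n)$ and $v=O(1)$.*

*Proof.* By the two theorems, the condition is $\kappa=O(\log n)$. Since $4n/d\ge2$, this forces $u,d=O(\log n)$. Then $\log(4n/d)=\Theta(\log n)$, so $d=O(1)$. The converse is immediate. □

The theorems also determine the trade-off for the matrices of Theorem 2.1. If $W\ge n^c$, with $c$ a suitable absolute constant, we can take $R=\lceil28\kappa/\log W\rceil$ in (ii). So the least depth of a hull formula of size $W$ for such a matrix is $\Theta(1+\kappa/\log W)$.

Table 1 lists some patterns, for $n\ge3$.

*Table 1.*

| Universal entries of $\mathbf A$ | $\kappa$ | Bounded depth and polynomial size |
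|---|---|---|
| none, as in [4] | $\log 4n$ | yes |
| $u$ whole columns | $u+\log4n$ | iff $u=O(\log n)$ |
| $v$ off-diagonal entries in distinct columns | $(v+1)\log\frac{4n}{v+1}$ | iff $v=O(1)$ |
| one whole row | $2n$ | no |
| all | $n+\log4n$ | no |

Section 3 reduces the lower bound to the construction of oscillating hulls. Sections 4 and 5 build them from universal and from mixed columns, which proves Theorem 2.1. Section 6 proves Theorem 2.2. Section 7 treats domain contraction and expressions with unlimited nesting.

## 3. Preliminary Results

For an integer $N\ge1$, put $h_N(t):=\operatorname{dist}(Nt,2\mathbb Z)^2$. A *curve* is a map $t\mapsto(b,\delta)$ on $[0,1]$ whose components are polynomials of degree at most 2.

DEFINITION 3.1. A matrix $\Delta$ **oscillates $N$ times** if there are an index $k$, a constant $a\ge1$ and two curves such that:

- along the first, $\Sigma\neq\emptyset$ and the $k$th component of $\square\Sigma$ has width $a\,h_N(t)$;
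- along the second, $\Sigma\ne\emptyset$ if and only if $h_N(t)\ge1/2$.

LEMMA 3.1. *Suppose that $\Delta$ oscillates $N$ times. A formula that has bounded overestimation along the first curve, or decides emptiness along the second, satisfies $(5W)^{R+1}>N$.*

*Proof.* Restrict the polynomials of an inner node to the relevant curve. Those that do not vanish identically have at most $2W$ roots in total. They cut any interval into at most $4W+1$ intervals, single points included, on which all signs are constant. So $[0,1]$ splits into at most $(4W+1)^R$ intervals, each sent to a single leaf.

At the $N+1$ points $t_i=i/N$, the function $h_N$ is alternately 0 and 1. If the formula decides emptiness, each interval therefore contains at most one $t_i$.

Suppose instead that it has bounded overestimation. On one interval, the returned $k$th width is $p(t)/q(t)$, where $p$ and $q$ have degree at most $4W$ and $q$ has no root in the interval. This width is 0 at $t_i$ for even $i$, and at least 1 for odd $i$. Hence $2p-q$ changes sign between consecutive points $t_i$ of the interval, and there are at most $4W+1$ such points.

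In both cases, $N+1\le(4W+1)^{R+1}$. □

We now obtain $h_N$ using only nondecreasing operations. For an integer $\lambda\ge1$ and $j\in[0..\lambda]$, define

$$
L_j(F,G):=\lambda(\lambda-j)F+\lambda jG-j(\lambda-j).
$$

This function is nondecreasing in $F$ and in $G$. For $t\in[0,1]$ and $i\ge0$, put

$$
\tau_i:=\operatorname{dist}(\lambda^it,2\mathbb Z),\qquad f_i:=\tau_i^2,\qquad g_i:=(1-\tau_i)^2 .
$$

Thus $f_0=t^2$, $g_0=(1-t)^2$ and $f_m=h_{\lambda^m}(t)$.

LEMMA 3.2. *For $i\ge1$, let $\ell_{ij}:=L_j(f_{i-1},g_{i-1})$. Then $\ell_{ij}=(\lambda\tau_{i-1}-j)^2$ and, with $j$ ranging over $[0..\lambda]$,*

$$
f_i=\min_{j\text{ even}}\ell_{ij}=1-\sum_{j\text{ even}}(1-\ell_{ij})^+,\qquad
g_i=\min_{j\text{ odd}}\ell_{ij}=1-\sum_{j\text{ odd}}(1-\ell_{ij})^+ .
$$

*Proof.* The first identity follows by expansion. Since $\tau_{i-1}\equiv\pm\lambda^{i-1}t \pmod 2$, we have $\tau_i=\operatorname{dist}(\lambda\tau_{i-1},2\mathbb Z)$. The number $\lambda\tau_{i-1}$ lies between two consecutive integers of $[0..\lambda]$. The even one is at distance $\tau_i$ and the odd one is at distance $1-\tau_i$. Every other $j$ has $\ell_{ij}\ge1$. □

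Universal columns will realize the sums in this lemma, and mixed columns will realize the minima. In all constructions, an unused index $i$ is given the row $|x_i|\le0$ and a zero column.

## 4. Lower Bound for Universal Columns

Fix $m\ge1$. Consider variables $y_{ij}$ with $i\in[1..m]$ and $j\in[0..\lambda]$. Put $F_0:=f_0$, $G_0:=g_0$ and, for $i\geq1$,

$$
F_i(y):=1-\sum_{j\text{ even}}y_{ij},\qquad G_i(y):=1-\sum_{j\text{ odd}}y_{ij},\qquad
r_{ij}(y):=L_j\big(F_{i-1}(y),G_{i-1}(y)\big).
$$

LEMMA 4.1. *Let $y^*_{ij}:=(1-\ell_{ij})^+$.*

(i) *We have $0\le y^*_{ij}\le1$, $\ |y^*_{ij}-1|\le r_{ij}(y^*)$ and $F_m(y^*)=f_m$.*

(ii) *If $y\ge0$ and $y_{ij}\ge1-r_{ij}(y)$ for all $i,j$, then $F_m(y)\le f_m$.*

*Proof.* (i) Lemma 3.2 gives $F_i(y^*)=f_i$ and $G_i(y^*)=g_i$. Hence $r_{ij}(y^*)=\ell_{ij}\ge0$, while $1-y^*_{ij}=\min\{1,\ell_{ij}\}$.

(ii) Suppose that $F_{i-1}(y)\le f_{i-1}$ and $G_{i-1}(y)\le g_{i-1}$, which holds for $i=1$. By monotonicity, $r_{ij}(y)\le\ell_{ij}$. So $y_{ij}\ge y^*_{ij}$ for all $j$, and therefore $F_i(y)\le f_i$ and $G_i(y)\le g_i$. The claim follows by induction. □

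PROPOSITION 4.1. *If $u\ge5m+1$, some admissible integer matrix with $|\Delta_{ij}|\le16$ and $\rho(|\Delta|)=0$ oscillates $4^m$ times. Both curves have $\delta\ge0$.*

*Proof.* For $\eta\in\{0,1/2\}$, consider the system in the unknowns $x_{ij}$ and $x_*$ given by

$$
|x_{ij}-1|\le r_{ij}(|x|),\qquad |x_*|\le F_m(|x|)-\eta . \tag{4.1}
$$

It has the form (2.1). Its matrix is strictly lower triangular, has integer entries in $[-\lambda^2,0]$, and does not depend on $t$ or $\eta$. The components of $\delta$ are

$$
\delta_{1j}=(\lambda t-j)^2,\qquad \delta_{ij}=\lambda^2-j(\lambda-j)\quad(i>1),\qquad\delta_*=1-\eta,
$$

and all of them are nonnegative.

For any solution, $y_{ij}=|x_{ij}|$ satisfies the hypothesis of Lemma 4.1(ii), so $|x_*|\le f_m-\eta$. By (i), each such $x_*$ extends to a solution by taking $x_{ij}=y^*_{ij}$. The two values of $\eta$ thus give the two curves, with $a=2$ and $N=\lambda^m$.

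Take $\lambda=4$, and index the $5m+1$ unknowns by universal columns. The matrix is then admissible. □

Example 1.1 is system (4.1) with $\lambda=m=2$ and $\eta=0$. Since $\delta\ge0$ corresponds to an existential right-hand side, Lemma 3.1 has the following consequence.

COROLLARY 4.1. *Consider tolerable solution sets with $\operatorname{mid}\mathbf A=I$ and $\rho(\operatorname{rad}\mathbf A)<1$. Any formula that decides their emptiness, or encloses them with bounded overestimation, satisfies*

$$
(5W)^{R+1}>4^{\lfloor(n-1)/5\rfloor}.
$$

## 5. Lower Bound for Mixed Columns

We now have no control over the positions of the signs. For instance, all the universal entries may lie in one row.

### 5.1. A Single Column

For each column $j$, choose a sign $\sigma_j$ that occurs in at least $(n-1)/2$ of its off-diagonal entries. The rows $i\ne j$ with $s_{ij}=\sigma_j$ are the *majority rows* of $j$. The other rows $i\ne j$ are its *minority rows*.

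To *activate* $j$ is to give it the row $|x_j-\frac12|\le\frac12$. We then write

$$
\zeta_j:=\begin{cases}|x_j|&\text{if }\sigma_j=+1,\\ 1-|x_j|&\text{if }\sigma_j=-1,\end{cases}
$$

which ranges over $[0,1]$. For any $a\ge0$, the pattern allows the term $a\zeta_j$ on the right side of (2.1) in a majority row. It allows the term $a(1-\zeta_j)$ in a minority row.

PROPOSITION 5.1. *For $n\ge3$, every pattern has an admissible matrix with entries in $\{0,\pm1\}$ and $|\Delta|^2=0$ that oscillates $n-2$ times.*

*Proof.* Activate column 1 and put $\lambda:=n-2$. There are $\lfloor n/2\rfloor=\lceil(n-1)/2\rceil$ even numbers $j\in[0..\lambda]$. Assign to each its own majority row $i$, and let this row be

$$
|x_i|\le\zeta_1-1+(\lambda t-j)^2-\eta .
$$

The values taken on $\Sigma$ by $1-\zeta_1$ are exactly those with $0\le1-\zeta_1\le h_\lambda(t)-\eta$. Take $\eta=0$ and $\eta=1/2$. □

### 5.2. Embedding a Linear Program

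LEMMA 5.1. *Let $B$ be an integer $q\times p$ matrix with at most three nonzero entries in each row, and let*

$$
Z(c):=\{z\in[0,1]^p\mid c+Bz\ge0\}.
$$

*Assume $v\ge6p$ and $7p+4q+1\le(n-1)/2$. Then there is a system (2.1), with activated indices $j_1,\dots,j_p$, such that $(\zeta_{j_1},\dots,\zeta_{j_p})$ maps $\Sigma$ onto $Z(c)$.*

*In this system, $\Delta$ and $b$ do not depend on $c$, and $\delta$ is affine in $c$. The matrix $\Delta$ is admissible and integer, $|\Delta|^3=0$, and its entries are at most $\max\{1,\max|B_{la}|\}$ in absolute value.*

*Proof.* **Choice of columns.** For each mixed column $j$, choose a minority row $\pi(j)$. Form a graph on the mixed indices by joining $j$ to $\pi(j)$ whenever $\pi(j)$ is mixed too. Every subgraph has at most as many edges as vertices, and hence a vertex of degree at most 2. The graph is therefore 3-colorable.

Since $v\ge6p$, there is a set $V$ of $2p$ mixed indices with $\pi(V)\cap V=\emptyset$. Activate these indices and call them $j_1,j_1',\dots,j_p,j_p'$.

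**The inequalities.** We shall impose

$$
\sum_{j\in V}(1-\zeta_j)-p\ge0, \tag{5.1}
$$

$$
\zeta_{j_a}+\zeta_{j'_a}-1\ge0\qquad(a\in[1..p]). \tag{5.2}
$$

The left sides of these $p+1$ inequalities sum to zero. So they hold together if and only if $\zeta_{j'_a}=1-\zeta_{j_a}$ for all $a$. Under this condition, with $z_a=\zeta_{j_a}$, the system $c+Bz\ge0$ reads

$$
c_l+\sum_{a:\,B_{la}>0}B_{la}\zeta_{j_a}+\sum_{a:\,B_{la}<0}|B_{la}|(\zeta_{j'_a}-1)\ge0\qquad(l\in[1..q]). \tag{5.3}
$$

**Imposing one inequality.** Consider an inequality $\gamma+\sum_{i\in T}\varphi_i\ge0$. Here $\gamma$ is a constant, $T$ is a set of rows, and $\varphi_i$ is a sum of terms $a\zeta_j$ or $a(1-\zeta_j)$, with $a\ge0$, that are allowed in row $i$. Let $C$ be an upper bound for all the $\varphi_i$. Take one more index $e$ and use the rows

$$
|x_i-C|\le\varphi_i\quad(i\in T),\qquad |x_e|\le\gamma+\sum_{i\in T}s_{ei}\,(|x_i|-C). \tag{5.4}
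$$

These rows respect the pattern, whatever the signs $s_{ei}$ are. Row $i$ forces $x_i\ge0$ and lets $s_{ei}(|x_i|-C)$ take any value in $[-\varphi_i,\varphi_i]$. Hence (5.4) can be solved for $x_e$ and $(x_i)_{i\in T}$ exactly when $\gamma+\sum_{i\in T}\varphi_i\ge0$.

**Allocation of rows.** We use (5.4) once for each inequality, with sets $T\cup\{e\}$ that are disjoint from each other and from $V$. For (5.1), take

$$
T=\pi(V),\qquad\varphi_i=\sum_{j\in V,\ \pi(j)=i}(1-\zeta_j).
$$

For each occurrence of a variable $\zeta_j$ in (5.2) or (5.3), take an unused majority row of $j$.

The set $V$ uses $2p$ indices. Inequalities (5.1), (5.2) and (5.3) use at most $2p+1$, $3p$ and $4q$ indices respectively. The total is at most $(n-1)/2$, so an unused majority row is available at each step.

The rows in $V$ have no nonzero entry of $\Delta$. The rows in a set $T$ refer only to $V$, and a row $e$ refers only to its own $T$. Thus $|\Delta|^3=0$. Finally, $c$ appears only in the constants $\gamma$. □

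PROPOSITION 5.2. *Let $m\ge1$ and $\lambda\ge2$ be integers with $v\ge12m$ and $n\ge28m\lambda$. Then some admissible integer matrix with $|\Delta_{ij}|\le\lambda^2$ and $|\Delta|^3=0$ oscillates $\lambda^m$ times.*

*Proof.* Put $F_0:=f_0$ and $G_0:=g_0$. Constrain variables $F_i,G_i\in[0,1]$, for $i\in[1..m]$, by

$$
F_i\le L_j(F_{i-1},G_{i-1})\quad(j\text{ even}),\qquad G_i\le L_j(F_{i-1},G_{i-1})\quad(j\text{ odd}).
$$

By Lemma 3.2 and monotonicity, every feasible point has $F_i\le f_i$ and $G_i\le g_i$. The point with equality throughout is feasible, and remains so when $F_m$ is lowered to any nonnegative value. Hence $F_m$ ranges over $[0,f_m]$. If we subtract $1/2$ from the right sides of the displayed constraints on $F_m$, the system is feasible exactly when $f_m\ge1/2$.

The two systems have the same matrix $B$, with $p=2m$ and $q=m(\lambda+1)$. Their constant terms have degree at most 2 in $t$. Moreover,

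$$
2(7p+4q+1)+1=36m+8m\lambda+3\le28m\lambda\le n .
$$

Lemma 5.1 therefore provides the matrix and the two curves. □

### 5.3. The General Lower Bound

*Proof of Theorem 2.1.* Put $\Lambda:=(R+1)\log(5W)$, so that $\Lambda>4$. If $n=2$, then $\kappa\le5$ and $\Delta=0$ will do. Assume $n\ge3$, and set

$$
m:=\lfloor d/150\rfloor,\qquad\lambda:=\lceil4n/d\rceil .
$$

If $m\ge1$, then $v\ge12m$ and $2\le\lambda\le n$. Also $m\lambda\le(4n+d)/150\le(5n+1)/150\le n/28$. So Proposition 5.2 applies.

Consider the matrix of Proposition 5.1, that of Proposition 5.2 if $m\ge1$, and that of Proposition 4.1 with $\lfloor(u-1)/5\rfloor$ blocks if $u\ge6$. Let $\Delta$ be the one that oscillates most often. Its entries are at most $n^2$ in absolute value. Lemma 3.1 gives

$$
\Lambda\ge\log(n-2),\qquad\Lambda\ge m\log(4n/d),\qquad\Lambda\ge2\lfloor(u-1)/5\rfloor .
$$

The last two inequalities are trivial when the corresponding proposition does not apply.

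The first inequality yields $\log4n\le\Lambda+3\le2\Lambda$. The third yields $u\le\frac52\Lambda+5\le4\Lambda$. Consequently,

$$
\kappa\le u+150(m+1)\log(4n/d)\le4\Lambda+150(\Lambda+2\Lambda)\le500\Lambda.\qquad\square
$$

*Remark 5.1.* Since $|\Delta|$ is nilpotent, a positive rescaling of the unknowns makes all its entries as small as desired. This preserves the pattern, and the depth, size and overestimation factor of formulae. The lower bound thus holds for interval matrices arbitrarily close to $I$.

## 6. Upper Bounds

The first round of our formulae tests the signs of the $b_j$. Replacing $(x_j,b_j)$ by $(-x_j,-b_j)$ preserves (2.1), so we may then assume $b\ge0$.

Put $r(y):=\Delta y+\delta$. For $k\in[1..n]$ and $\varepsilon=\pm1$, define

$$
P_{k,\varepsilon}:=\{y\ge0\ \mid\ |\varepsilon y_k-b_k|\le r_k(y),\quad |y_j-b_j|\le r_j(y)\ \text{ for } j\ne k\}.
$$

This set is given by $3n$ linear inequalities. It is bounded, because its points satisfy $y\le(I-|\Delta|)^{-1}(b+|\delta|)$. The next lemma carries the best-orthant argument of [3], [4], [7] over to arbitrary signs.

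LEMMA 6.1. $\{x_k\mid x\in\Sigma,\ \varepsilon x_k\ge0\}=\{\varepsilon y_k\mid y\in P_{k,\varepsilon}\}$.

*Proof.* If $x\in\Sigma$ and $\varepsilon x_k\ge0$, then $|x|\in P_{k,\varepsilon}$, since $\big||x_j|-b_j\big|\le|x_j-b_j|$. Conversely, multiplying the $k$th component of a point of $P_{k,\varepsilon}$ by $\varepsilon$ gives a point of $\Sigma$. □

DEFINITION 6.1. A set of $n$ of the inequalities of $P_{k,\varepsilon}$ is **special** if it contains:

- $y_j\le b_j+r_j(y)$, for each existential column $j\ne k$;
- $y_j\ge0$ or $y_j\ge b_j-r_j(y)$, for each universal column $j\ne k$.

If the corresponding $n$ equations form a regular system, its solution is a **candidate**.

LEMMA 6.2. *There are at most $2^{2\kappa}$ special sets. If $P_{k,\varepsilon}\ne\emptyset$, the minimum and the maximum of $y_k$ on it are both attained at candidates.*

*Proof.* After one of at most $2^u$ choices for the universal columns, at most $d$ inequalities remain to be chosen. We have $d\le3n/2$ and $4n/d\ge9/4$. The count is therefore at most

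$$
2^u\binom{3n}{d}\le2^u(9n/d)^d\le2^u(4n/d)^{2d}\le2^{2\kappa}.
$$

Let $E$ and $U$ be the sets of existential and of universal columns other than $k$. On the face where $y_k$ is minimal (or maximal), choose a vertex $y$ that maximizes $\sum_{j\in E}y_j-\sum_{j\in U}y_j$. Note that $|\Delta_{jj}|\le\rho(|\Delta|)<1$.

Suppose that $j\in E$ and $y_j<b_j+r_j(y)$, and increase $y_j$ slightly. No $r_i$ with $i\ne j$ decreases, and $y_j+r_j(y)$ increases. The point stays in the face, which contradicts the choice of $y$.

Suppose that $j\in U$ and $y_j>\max\{0,b_j-r_j(y)\}$, and decrease $y_j$ slightly. Again no $r_i$ with $i\ne j$ decreases, and $r_j(y)-y_j$ increases. This gives the same contradiction.

So for each $j\in J:=E\cup U$, an inequality of the required kind is tight at $y$. On the columns $J$, these inequalities have the coefficient matrix $I-D\Delta_{JJ}$, where $D$ is diagonal with entries in $\{0,\pm1\}$. This matrix is regular, since $\rho(D\Delta_{JJ})\le\rho(|\Delta|)<1$. The inequalities are thus linearly independent. As $y$ is a vertex, they extend to $n$ independent tight inequalities, which form a special set. □

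*Proof of Theorem 2.2.* (i) Write the candidates by Cramer's rule. In the second round, test the following polynomials for each of the $2n$ pairs $(k,\varepsilon)$:

- the determinant of each special set, of degree at most $n$;
- the numerators of the $3n$ slacks at its solution, of degree at most $n+1$;
- for any two special sets, the numerator of the difference between their values of $y_k$, of degree at most $2n$.

These signs tell which candidates exist, which are feasible, and how their values of $y_k$ are ordered. By Lemmas 6.1 and 6.2, they decide emptiness and identify each endpoint of the hull as a quotient of polynomials of degree at most $n$.

The total degree is at most $2n\cdot6n^2\,2^{4\kappa}$. Since $2^\kappa\ge(4n/d)2^{d-1}\ge4n$, this is at most $2^{7\kappa}$.

(ii) For fixed $\Delta$, the determinants are constants. The other tests of the second round are at most $2^{7\kappa}$ linear forms in $(b,\delta)\in\mathbb R^{2n}$. After clearing denominators, their coefficients are integers with $\operatorname{poly}(n,\beta)$ bits. Lemma A.1 in the Appendix finds all their signs in $R$ rounds. As $\kappa=O(n)$, each round has $\operatorname{poly}(n,\beta)\,2^{14\kappa/R}$ linear tests. □

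## 7. Applications

### 7.1. Contraction of a Domain

A branch-and-prune algorithm such as [5] works within a current box $\mathbf x$, so the ideal result of a pruning step is $\square(\Sigma\cap\mathbf x)$. The Hansen-Bliek formula makes no use of $\mathbf x$. At bounded depth this cannot be remedied in subexponential size, even without any universal quantifier.

PROPOSITION 7.1. *Let $n\ge6$. There are a strictly triangular matrix $\Delta\ge0$ and a box $\mathbf x$ with the following property. Any formula that, for all $b$ and all $\delta\ge0$, decides whether $\Sigma\cap\mathbf x$ is empty, or encloses this set with bounded overestimation, satisfies*

$$
(5W)^{R+1}>4^{\lfloor(n-1)/5\rfloor}.
$$

*Proof.* Use the notation of Section 4 with $\lambda=4$ and $m=\lfloor(n-1)/5\rfloor$. Put $c_i:=48^i$ and $y_{ij}:=c_i-|x_{ij}|$. Consider the system

$$
|x_{ij}|\le c_i-1+r_{ij}(y),\qquad|x_*|\le c_{m+1}+F_m(y)-\eta,
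$$

with the domains $x_{ij}\in[0,c_i]$ and $x_*\in[c_{m+1},c_{m+1}+1]$. Unused unknowns have the domain $[0,0]$.

The matrix is the negative of that in (4.1), so $\Delta\ge0$. Clearly $\delta_{1j}\ge0$ and $\delta_*\ge0$. For $i>1$,

$$
\delta_{ij}=c_i-1+L_j(1-3c_{i-1},\,1-2c_{i-1})\ge c_i-48c_{i-1}=0 .
$$

The constraints on the $x_{ij}$ say that $0\le y_{ij}\le c_i$ and $y_{ij}\ge1-r_{ij}(y)$. By Lemma 4.1, the values of $x_*$ on $\Sigma\cap\mathbf x$ are exactly those with $0\le x_*-c_{m+1}\le f_m-\eta$. The proof of Lemma 3.1 now applies to $\Sigma\cap\mathbf x$. □

### 7.2. Unlimited Nesting

An *expression* is a tree whose leaves are polynomials in the data and whose inner nodes are $+$, $-$, $\times$, $\div$, binary max and min, or "if $g\ge0$ then $g'$ else $g''$". Division by zero returns 0. Subexpressions are not shared, so $|g|=\max\{g,-g\}$ takes two copies of $g$. The *length* of an expression is the number of its nodes plus the sum of the degrees of its leaves.

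PROPOSITION 7.2. *Fix a pattern. If expressions of total length $S$ give the endpoints of $\square\Sigma$ for all admissible data with $\Sigma\ne\emptyset$, then $S\ge2^{\Omega(\sqrt\kappa)}$.*

*Proof.* We show by induction that all case distinctions in an expression of length $S$ can be resolved in at most $\log S$ rounds, each of total degree at most $2S^3$. A single leaf needs no test.

Follow the path from the root that always enters a longest child. The subexpressions hanging off this path have lengths $S_i\le S/2$. Resolve them in parallel. This takes at most $\log S-1$ rounds, each of total degree at most $\sum2S_i^3\le2S^3$. Each of these subexpressions is now a known quotient of polynomials.

Next, list the formal quotients that each node on the path can return. A node transforms each entry in the list of its child on the path into at most one entry, and adds at most two new ones. So the node at height $i$ has at most $2i+1$ entries. Their numerators and denominators have degree at most the length of the subexpression.

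For a given entry of the child, the case taken at a node depends only on the sign of one quotient of polynomials of degree at most $S$. Test all these numerators and denominators in one more round. Their total degree is at most $2S\sum_{i<S}(2i+1)=2S^3$, and their signs determine all the cases along the path. This completes the induction.

Treating all the endpoints in parallel gives a formula of depth at most $\log S$ and size $2S^3$, with overestimation factor 1. By Theorem 2.1, $(\log S+1)\log(10S^3)\ge\kappa/500$. □

## 8. Discussion

In the sense of Definition 2.1, the doubt expressed in [4] is justified: no formula of bounded depth and polynomial size covers all preconditioned AE-solution sets. The column-wise extension proposed there has such a formula for logarithmically many universal columns, and for no more. In the positive cases of Corollary 2.1, the formula is an explicit list of polynomially many Cramer quotients.

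Our lower bounds concern formulae and do not rule out fast algorithms. In Proposition 7.1, for example, one Gauss-Seidel sweep finds the oscillating component. That sweep makes a linear number of successive case distinctions, and the proposition shows that $\Omega(n/\log n)$ rounds remain necessary at polynomial size.

We have not optimized the constants. The formulae of Theorem 2.2(ii) depend on the matrix, and we do not claim that they can be constructed efficiently. We leave open whether the same trade-off can be attained at unbounded depth by one formula valid for all admissible matrices, and whether $\sqrt\kappa$ can be replaced by $\kappa$ in Proposition 7.2.

## Appendix

We identify vectors with linear forms. A set $T\subset\mathbb R^D$ *infers* $h$ at $z$ if the sign of $h(z)$ is determined by the signs at $z$ of the members of $T$ and of their pairwise differences. We use the following result of Kane, Lovett and Moran [9, Theorem 1.6 of the arXiv version].

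*For $w\ge2$ there is an integer $\mu=O(D\log w)$ with the following property. For every $z\in\mathbb R^D$, every set $T$ of at least $\mu$ integer vectors of $\ell_1$-norm at most $w$ contains some $h$ that is inferred at $z$ by $T\setminus\{h\}$.*

The next lemma follows their sampling argument, with larger samples.

LEMMA A.1. *Let $H\subset\mathbb Z^D$ consist of $M\ge2$ vectors of $\ell_1$-norm at most $w$, where $w\ge2$, and let $R\ge1$. The signs of all $h\in H$ at an unknown point $z$ can be found deterministically in $R$ rounds, each with at most $\operatorname{poly}(D,\log w,\log M)\,M^{2/R}$ linear tests.*

*Proof.* Put $a:=\lfloor M^{1/R}\rfloor+1$ and $s:=2\mu a$. Let $H'\neq\emptyset$ be the set of forms whose signs are still unknown.

Fix $z$, and draw $s+1$ members of $H'$ independently and uniformly. Fewer than $\mu$ of the draws fail to be inferred by the other draws. Indeed, such draws are distinct, and $\mu$ of them would contradict the result quoted above. By symmetry, the expected fraction of $H'$ that is not inferred by the first $s$ draws is less than $\mu/(s+1)<1/(2a)$. By Markov's inequality, this fraction is at most $1/a$ with probability at least $1/2$.

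This event depends on $z$ only through the signs of the at most $2M^2$ forms in $H\cup(H-H)$. The standard bound on the number of faces of a hyperplane arrangement allows at most $(4M^2+1)^D$ such sign vectors. Let $T$ be the union of $\lfloor D\log(4M^2+1)\rfloor+1$ independent samples of size $s$. By the union bound, some choice of $T$ infers all but a fraction $1/a$ of $H'$, simultaneously for every $z$.

In one round, test the members of this $T$ and their differences. This takes at most $|T|^2$ tests, which is within the stated bound. After $R$ rounds, at most $M/a^R<1$ signs remain unknown. □
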